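# Minimal Penalties for Nonnested Model Selection by Empirical Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hong and Preston (2005) propose penalties growing faster than $\sqrt T$ and slower than $T$ for selecting the most parsimonious of the best fitting nonnested models. This paper determines how far that prescription extends when the data are i.i.d. and fit is measured by empirical likelihood, under mild moment, complexity and interior point conditions. For a model that places a mean vector in a convex set, and an equally good rival whose fit is regularly estimable, we find the smallest consistent penalty at each distribution, up to terms of order $\sqrt T$. It is governed by the loss of fit caused by deleting an event with probability of order $1/T$, and every consistent selection rule overlooks losses of that size. Over models with at most $r\ge2$ moments, whose distributions are finitely supported or have densities bounded away from zero on convex bodies, the sharp lower threshold for the penalty is $T^{1-1/r}$. If the moments are merely bounded, no selection rule is consistent at every distribution. For generalized empirical likelihood, consistency over this last class is attainable exactly when the carrier function is finite on the whole line.

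*JEL Classification:* C14; C52
*Keywords: Model selection criteria, Nonnested, Empirical likelihood, Lower bounds*

## 1 Introduction

Economic models are often stated as moment conditions, and often none of the available models is exactly true. A researcher must then rank them by their distance from the data and decide what to do when two are equally distant. Hong and Preston (2005) call a selection procedure consistent if it discards inferior models and resolves ties in favor of parsimony. They study criteria of the form

$$MSC=\hat Q-\dim\times C_T,$$

where $\hat Q$ is a maximized objective function and $T$ is the sample size. For nonnested models they conclude that consistency calls for $C_T/\sqrt T\to\infty$ and $C_T/T\to0$. Their leading choice, the NIC, sets $C_T=\sqrt T\log T$. Empirical likelihood is among the objective functions they have in view.

The argument rests on $\hat Q$ being within $O_p(\sqrt T)$ of its population counterpart, which is asserted under unspecified regularity conditions. This paper asks which penalty empirical likelihood requires without that premise, and whether another procedure could do better. Throughout, the data are i.i.d. and the models satisfy Assumptions 1 and 2 below.

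Our central result answers both questions with one quantity. Let $\omega(\delta)$ be the largest increase in a model's distance from the data that can be produced by deleting an event of probability at most $\delta$. Suppose the parsimonious model restricts a mean vector to a convex set, and is tied with a rival whose distance is regularly estimable at rate $\sqrt T$. Then the difference in penalties must exceed $T\omega(K/T)$ for every $K$, and this is also enough, in each case up to terms of order $\sqrt T$. Every consistent rule, whether or not it uses a penalty, overlooks differences in fit of the corresponding size. The lower bound also holds for nonlinear models.

The threshold can be far above $\sqrt T$. Consider models with at most $r\ge2$ moments, whose distributions are finitely supported or have densities bounded away from zero on convex bodies. The criterion is consistent throughout this class if and only if

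$$C_T/T^{1-1/r}\to\infty\qquad\text{and}\qquad C_T/T\to0 .$$

The conditions of Hong and Preston are therefore exact for two moments and insufficient for three. In an example with three independent uniform variables, the NIC and the empirical likelihood Bayes factor both choose the wrong model with probability tending to one.

Finally, some condition at the edge of the support is indispensable. If the moments are only assumed bounded, no selection rule is consistent at every distribution. Within the generalized empirical likelihood family, this happens precisely when the carrier function takes the value $-\infty$.

Section 2 sets out the framework and discusses earlier work. Section 3 derives the minimal penalty and the lower bound. Section 4 treats bounded moment functions, Section 5 gives examples, and Section 6 concludes. Proofs are in the appendices.

## 2 Empirical Likelihood Model Selection Criteria

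Let $y_1,\dots,y_T$ be i.i.d. with distribution $P$ and empirical distribution $P_T$. A model consists of $r$ restrictions $E\,m(y,\beta)=0$, with $\beta\in\mathcal B$. Its distance from a distribution $F$ is

$$D(F)=\inf_{\beta\in\mathcal B}D(F,\beta),\qquad D(F,\beta)=\sup_{\lambda\in\mathbb R^r}E_F\log\left(1+\lambda'm(y,\beta)\right),\tag{2.1}$$

where $\log z=-\infty$ for $z\le0$. With $\hat D=D(P_T)$, the maximized log empirical likelihood ratio is $\hat Q=-T\hat D$.

As in Section 6.3 of Hong and Preston (2005), the dimension of a model is its number of parameters less its number of moments. We compare two models $f$ and $g$ with $d=\dim g-\dim f\ge1$, so that $f$ is the more parsimonious. The criterion selects $f$ when

$$T(\hat D_f-\hat D_g)\le d\,C_T.\tag{2.2}$$

A *selection rule* is any sequence of possibly randomized maps from samples to $\{f,g\}$. It is *consistent at* $P$ if, with probability tending to one, it selects $f$ when $D_f(P)\le D_g(P)$ and $g$ otherwise.

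### 2.1 Regularity Conditions

**ASSUMPTION 1** *The set $\mathcal B$ is compact and $m(y,\beta)$ is continuous in $\beta$. The envelope $G(y)=\sup_\beta|m(y,\beta)|$ satisfies $EG^p<\infty$ for some $p>0$. The sets $\{y:\lambda'm(y,\beta)\le c\}$, indexed by $(\lambda,\beta,c)$, form a Vapnik–Chervonenkis (VC) class. The function $D(P,\cdot)$ attains its minimum at some $\beta_0$.*

**ASSUMPTION 2** *There is $\kappa\in(0,1)$ such that $P(u'm(y,\beta)\le-\kappa)\ge\kappa$ for all unit vectors $u$ and all $\beta\in\mathcal B$.*

**Remark:** Assumption 2 keeps the origin inside the convex hull of the support of the moments, so that the distance is finite. Neither assumption requires correct specification, a unique pseudo-true value, or a multiplier that solves a first order condition.

We call a model *additive* if $m(y,\beta)=x(y)-\beta$ and $\mathcal B\subset\mathbb R^r$ is convex. This covers linear equality and inequality restrictions on a mean vector. The set $\mathcal B$ may be a single point, so any model becomes additive once its parameter is held fixed.

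### 2.2 The Deletion Modulus

For an event $A$, let $P^A=P(\cdot\mid A^c)$. Define

$$\omega(\delta)=\sup_{P(A)\le\delta}D(P^A)-D(P),\qquad \omega_0(\delta)=\sup_{P(A)\le\delta}D(P^A,\beta_0)-D(P).$$

Both functions are nondecreasing, and $0\le\omega\le\omega_0$. The second is the modulus of the model in which $\beta$ is fixed at $\beta_0$.

Deletion matters because the multiplier in (2.1) must keep $1+\lambda'm$ positive almost surely. An event of very small probability can therefore restrict the multiplier severely, and a sample that misses the event does not impose the restriction.

### 2.3 Related Literature

The $\sqrt T$ requirement for nonnested selection goes back to Sin and White (1996), building on Vuong (1989). Hong, Preston and Shum (2003) study generalized empirical likelihood criteria when a correct model is available. Chen, Hong and Shum (2007) and Shi (2015) develop tests for misspecified moment models in settings where the usual rate holds.

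The closest results concern unbounded moments. Schennach (2007) gives conditions under which the misspecified empirical likelihood estimator is not $\sqrt T$ consistent, and points to bounded moment functions as a way to retain that rate. Ghosh and Chaudhuri (2019) obtain the order of the likelihood ratio for an unbounded scalar moment under conditions on its extremes. Theorem 1 covers bounded and unbounded moments in any dimension without such conditions. Theorems 2 to 4 give lower bounds that apply to all selection rules.

Several ideas are borrowed. That logarithmic entropy problems can have solutions with a singular part is classical (Borwein and Lewis (1993)). Moduli of continuity as measures of difficulty are due to Donoho and Liu (1991). Contiguity arguments against consistent selection appear in Leeb and Pötscher (2005). The rate $T^{-2/(r+1)}$ of Section 4, and its conflict with the central limit theorem, are familiar from frontier estimation (Kneip, Simar and Wilson (2015)). Lemma 4 combines the counting argument of Calafiore and Campi (2005) with a leverage bound of the kind used by Koren and Levy (2015). The diagonal construction for Theorem 4 is in the tradition of Dembo and Peres (1994).

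## 3 Minimal Penalties

### 3.1 Large Sample Properties of the Distance

**THEOREM 1** *Let Assumptions 1 and 2 hold, let $K>0$, and let $\sqrt T\epsilon_T\to\infty$.*

1. *For every model,*
$$\liminf_{T\to\infty}P\left(\hat D-D(P)\ge\omega(K/T)-\epsilon_T\right)\ge e^{-K}.$$
2. *For an additive model,*
$$\limsup_{T\to\infty}P\left(\hat D-D(P)>\omega(K/T)+\epsilon_T\right)\le\frac{4(r+1)}{K}.$$
*The same bound holds for every model with $\omega_0$ in place of $\omega$.*
3. *For every model, $\omega_0(\delta)\to0$ as $\delta\to0$, and $\hat D\xrightarrow{p}D(P)$.*

The intuition for the first part is that a sample misses an event of probability $K/T$ with probability about $e^{-K}$, and is then a sample from $P^A$. The second part is harder, because the sample misses many such events and the multiplier can exploit any of them. A leave-one-out argument shows that the fitted multiplier is nonetheless infeasible only on an event of probability $O_p(1/T)$, with no logarithmic loss. After that event is deleted, the population distance is at least $\hat D-O_p(T^{-1/2})$.

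### 3.2 A Lower Bound for All Selection Rules

Call $g$ *regular* at $P$ if two properties hold whenever $P(A_T)\to0$. First, $D_g(P^{A_T})=D_g(P)+O(P(A_T))$. Second, $\hat D_g=D_g(P^{A_T})+O_p(T^{-1/2})$ under sampling from $P^{A_T}$. Section 5 gives an example. Write $\Delta(F)=D_f(F)-D_g(F)$.

**THEOREM 2** *Let both models satisfy Assumptions 1 and 2, let $\Delta(P)=0$, and let $g$ be regular at $P$. Let $\omega$ and $\omega_0$ be the moduli of $f$.*

1. *For every selection rule consistent at $P$, there are numbers $K_T\to\infty$ with $K_T\le\log T$, and events with $P(A_T)\le K_T/T$, such that*
$$\Delta(P^{A_T})\ge\omega(K_T/T)-O(K_T/T),$$
*and yet the rule selects $f$ with probability tending to one under $P^{A_T}$.*
2. *If criterion (2.2) is consistent at $P$, there is $M<\infty$ such that, for every $K$,*
$$d\,C_T\ge T\omega(K/T)-M\sqrt T\quad\text{for all large }T.$$
3. *Conversely, if $f$ is additive and*
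$$\frac{d\,C_T-T\omega(K/T)}{\sqrt T}\to\infty\quad\text{for every }K,$$
*then (2.2) is consistent at $P$. The same holds for any $f$ with $\omega_0$ in place of $\omega$. This part does not require $g$ to be regular.*
4. *If $P(A_T)\to0$ and $\left(T\Delta(P^{A_T})-d\,C_T\right)/\sqrt T\to\infty$, then (2.2) selects $g$ with probability tending to one under $P^{A_T}$.*

For additive $f$ the bounds match. Take any consistent rule, with $K_T$ as in part 1, and let $b_T\to\infty$ arbitrarily slowly. The criterion with $d\,C_T=T\omega(K_T/T)+b_T\sqrt T$ is consistent at $P$. Among the alternatives in part 4, it detects every gap above $\omega(K_T/T)+2b_T/\sqrt T$. The given rule misses a gap of at least $\omega(K_T/T)-o(T^{-1/2})$.

## 4 Bounded Moment Functions

### 4.1 Convex Supports

Let $a_\beta(y)=1+\lambda(\beta)'m(y,\beta)$ attain $D(P,\beta)$, and put $a_0=a_{\beta_0}$. The function $1/a_0$ is the population analog of the implied probabilities. Appendix A shows that $s=1-E(1/a_0)$ is nonnegative. When $s>0$, the implied probabilities sum to less than one.

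For nonlinear models, the lower bound on the modulus uses a smoothness condition.

**ASSUMPTION 3** *The moment function is bounded, $\beta_0$ is interior to $\mathcal B$, and $D(P,\beta)\ge D(P)+c|\beta-\beta_0|^2$ on $\mathcal B$ for some $c>0$. On a ball around $\beta_0$, $a_\beta(y)$ has continuous second derivatives in $\beta$, bounded uniformly in $y$.*

**PROPOSITION 1** *Let Assumptions 1 and 2 hold and write $X=m(y,\beta_0)$.*

1. *Suppose $X$ is bounded and there are $\alpha>1$ and $c,t_0>0$ such that*
$$P\left(u'X\le\operatorname{ess\,inf}u'X+t\right)\ge ct^\alpha\quad\text{for }|u|=1,\ 0<t\le t_0.\tag{4.1}$$
*Then $\omega_0(\delta)=O(\delta^{1/\alpha})$.*
2. *Suppose $s>0$ and the model is additive or satisfies Assumption 3. Then $\omega\left(P(a_0<t)\right)\ge c't$ for some $c'>0$ and all small $t>0$.*

Let $\mathcal K_r$ be the class of triples $(P,f,g)$ in which each model satisfies Assumptions 1 and 2 and has at most $r$ moments. In each model, $m(y,\beta_0)$ must either be finitely supported, or be supported on a convex body with a density bounded away from zero there. Let $\mathcal S_r$ be the subclass in which each such body is a union of balls of a common positive radius, which rules out corners.

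**THEOREM 3** *Consider either $\mathcal K_r$ with $r\ge2$ and $\alpha=r$, or $\mathcal S_r$ with $r\ge3$ and $\alpha=(r+1)/2$. Criterion (2.2) is consistent for every triple in the class if and only if*

$$C_T/T^{1-1/\alpha}\to\infty\qquad\text{and}\qquad C_T/T\to0.$$

*Moreover, the class contains a pair of nonnested models, tied at some $P$, with the following properties.*

1. *Every rule consistent at $P$ selects $f$ with probability tending to one along some sequence $P^{A_T}$ with $T^{1/\alpha}\Delta(P^{A_T})\to\infty$.*
2. *If $\alpha>2$ and $C_T=o(T^{1-1/\alpha})$, criterion (2.2) selects $g$ with probability tending to one under $P$.*

The NIC thus fails from three moments onward on convex supports, and from four onward on supports without corners.

### 4.2 Generalized Empirical Likelihood

Now replace $\log(1+v)$ in (2.1) by a concave carrier function $\rho:\mathbb R\to[-\infty,\infty)$ with

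$$\rho(0)=0,\qquad\rho'(0)=1,\qquad\limsup_{v\to\infty}\rho(v)/v\le0 .$$

Exponential tilting has $\rho(v)=1-e^{-v}$ and continuous updating has $\rho(v)=v-v^2/2$. Both are finite everywhere. The carriers of empirical likelihood and of the Hellinger distance are not.

**THEOREM 4** *Consider all triples $(P,f,g)$ with bounded moment functions that satisfy Assumptions 1 and 2. The following are equivalent.*

1. *The carrier $\rho$ is finite on $\mathbb R$.*
2. *Criterion (2.2) is consistent for all these triples whenever $C_T/\sqrt T\to\infty$ and $C_T/T\to0$.*
3. *For each pair of models, some selection rule is consistent at all the corresponding $P$.*

*If $\rho$ is not finite everywhere, there are two nonnested models without parameters for which the following holds. Any rule that consistently selects $g$ whenever $g$ is strictly better also satisfies $\limsup_TP(\text{select }g)=1$ at some $P$ where the models are tied.*

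That 1 implies 2 is essentially the argument of Hong and Preston. The new content is that when $\rho$ is not finite everywhere, no penalty, data dependent or otherwise, restores consistency. The obstacle lies in resolving ties, since for empirical likelihood Theorem 1 shows that the distances themselves are estimated consistently.

## 5 Examples

In both examples the rival $g$ has the single moment $1\{y\in B\}-\nu$, where $B$ is the event that the first coordinate of $y$ is below its median under $P$. With $q=F(B)$,

$$D_g(F)=q\log\frac q\nu+(1-q)\log\frac{1-q}{1-\nu}.$$

This is smooth at $q=1/2$, so $g$ is regular. Also, $D_g(P)=-\frac12\log\left(4\nu(1-\nu)\right)$ takes every nonnegative value as $\nu$ ranges over $(0,1)$. We choose $\nu$ so that the models are tied.

To show that a candidate $a$ attains $D(P,\beta)$, it suffices by Jensen's inequality to check that $E(b/a)\le1$ for every almost surely positive $b=1+\lambda'm(\cdot,\beta)$.

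### 5.1 Independent uniform variables

Let $y=(y^1,\dots,y^r)$ be uniform on $[0,1]^r$ with $r\ge2$. Let $f$ state that every coordinate has mean $1/3$. Neither model implies the other. We claim that $a_0=3\bar y$, where $\bar y$ is the average of the coordinates.

Since $\bar y$ is an average of pairwise averages, convexity gives

$$E(1/\bar y)\le E\frac{2}{y^1+y^2}=4\log2<3 .$$

Hence $E(1/a_0)<1$. Any competitor has the form $b=b(0)+\theta'y$, with $b(0)\ge0$ and $b(0)+\sum_j\theta_j/3=1$. Symmetry gives $E(y^j/\bar y)=1$, so

$$E(b/a_0)=b(0)E(1/a_0)+\sum_j\theta_j/3\le1 .$$

This proves the claim and shows that $s>0$.

For small $t$ we have $P(a_0<t)=(rt/3)^r/r!$. Proposition 1 then gives $\omega(\delta)\ge c\,\delta^{1/r}$ for small $\delta$. The deleted event is a small corner of the cube.

### 5.2 The uniform distribution on a ball

Let $y$ be uniform on the unit ball of $\mathbb R^r$ with $r\ge2$. Let $f$ state that $Ey=h$, where $1/r<|h|<1$. Put $u=h/|h|$. We claim that

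$$a_0=\frac{1-u'y}{1-|h|}.$$

The variable $(1-u'y)/2$ has the beta distribution with both parameters equal to $(r+1)/2$. Hence $E(1/a_0)=(1-|h|)\,r/(r-1)<1$. For a competitor $b$, symmetry gives $E(b\mid u'y)=b(u)+\theta(1-u'y)$, with $b(u)\ge0$ and $b(u)+\theta(1-|h|)=1$. Therefore

$$E(b/a_0)=b(u)E(1/a_0)+\theta(1-|h|)\le1 .$$

The event $\{a_0<t\}$ is a cap with probability of order $t^{(r+1)/2}$. Proposition 1 gives $\omega(\delta)\ge c\,\delta^{2/(r+1)}$ for small $\delta$.

Estimating parameters does not remove the effect. Let $h=h(\beta)$ be twice continuously differentiable with $1/r<|h(\beta)|<1$, and suppose $|h(\beta)|\ge|h(\beta_0)|+c|\beta-\beta_0|^2$ for an interior $\beta_0$. The formula above gives $a_\beta$, and $D(P,\beta)$ equals $-\log(1-|h(\beta)|)$ plus a constant. Assumption 3 holds and the same bound follows.

### 5.3 Generalized Bayes factors

For a model without parameters, the empirical likelihood version of Hong and Preston's Bayes factor is

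$$\text{GELBF}=\left(\int\prod_{t=1}^T\left(1+\lambda'm(y_t)\right)_+\phi(\lambda)\,d\lambda\right)^{-1}.$$

Let $m$ be bounded and let the prior density $\phi$ be positive and continuous on $\mathbb R^r$. The product is at most $e^{T\hat D}$. Let $\hat\lambda$ be the fitted multiplier, which is $O_p(1)$ by Appendix A. For $T\ge2$, the product is at least $e^{T\hat D}/4$ at every point $(1-1/T)\hat\lambda+v/T$ with $|v|\le1/\sup|m|$. These points have prior mass of order $T^{-r}$. Hence

$$\log\text{GELBF}=-T\hat D+O_p(\log T).$$

In the example of Section 5.1 with $r\ge3$, Theorem 3 shows that $T(\hat D_f-\hat D_g)$ exceeds $\sqrt T\log T$ with probability tending to one. The Bayes factor therefore selects the model with fewer moments with probability tending to one, although it was designed to reward additional moments.

## 6 Conclusion

For empirical likelihood with i.i.d. data, the penalty needed to resolve a tie depends on how much fit can be lost by deleting an event too rare to be reliably observed. For an additive model and a regular rival, this determines the minimal penalty up to terms of order $\sqrt T$, and the matching lower bound applies to every consistent rule. Over the class $\mathcal K_r$ the threshold is $T^{1-1/r}$. With boundedness alone, consistency is attainable only for carriers that are finite everywhere.

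For nonlinear models our necessary condition involves $\omega$ and our sufficient condition involves $\omega_0$. Proposition 1 shows that they have the same order in cases such as Section 5.2. We have not characterized the minimal penalty for every nonlinear model.

## A Proof of Theorem 1

We use the following case of Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014). Let $\mathcal C$ be a countable VC class and $F_T$ the empirical distribution of $T$ draws from $F$. For $0<q\le1$,

$$E\sup_{C\in\mathcal C:\,F(C)\le q}|F_T(C)-F(C)|\le c\left(\sqrt{\frac{q\log(e/q)}{T}}+\frac{\log(e/q)}T\right),\tag{A.1}$$

where $c$ depends only on the VC dimension. We apply this to the sets in Assumption 1 and their complements. By continuity in $\beta$, a countable subclass approximates each of these sets in every finite measure, so the uniform bounds below extend to the whole class.

Call $F$ *admissible* if $E_F\log(1+G)<\infty$ and $F(u'm(y,\beta)\le-\kappa)>0$ for all unit $u$ and all $\beta$. If $P(A)\le\kappa/2$, then $P^A$ is admissible. By (A.1), so is the empirical distribution of a sample from $P^A$, with probability tending to one uniformly in $A$.

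For admissible $F$, any multiplier with a finite objective has $|\lambda|\le1/\kappa$. The objective is upper semicontinuous by Fatou's lemma, so the supremum in (2.1) is attained. The maximizer is unique by strict concavity.

Suppose $a$ maximizes $E_F\log a$ over a convex set containing $b$. Then

$$E_F(b/a)\le1\tag{A.2}$$

if $b\ge0$ or if $F$ is finitely supported. To see this, let $\theta\downarrow0$ in $E_F\,\theta^{-1}\log(1+\theta(b/a-1))\le0$, using monotone convergence in the first case. Taking $b=1$ gives $E_F(1/a)\le1$.

In Lemmas 1 and 2 the sample is drawn from $F=P^{A_T}$, where $P(A_T)\le\kappa/2$. Put $\varphi_a=\log(T^{-1}+a_+)$.

**LEMMA 1** *Let $\mathcal H_T$ consist of the functions $a=1+\lambda'm(\cdot,\beta)$ with $|\lambda|\le1/\kappa$ that, under at least one of $F$ and $F_T$, are almost surely positive and satisfy $E(1/a)\le1$. Then*

$$\sup_{a\in\mathcal H_T}\left|E_{F_T}\varphi_a-E_F\varphi_a\right|=O_p(T^{-1/2}).$$

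*Proof.* For $q\ge T^{-1/2}$, the right side of (A.1) is at most a constant times $q^{1/3}T^{-1/2}$. Group the sets by the dyadic size of $F(C)$, placing all smaller sets in the last group with $2^{-j}\ge T^{-1/2}$. Since $\sum_j2^{-j/12}<\infty$,

$$\sup_C\frac{|F_T(C)-F(C)|}{(F(C)+T^{-1/2})^{1/4}}=O_p(T^{-1/2}).$$

In particular $F(C)\le F_T(C)+O_p(T^{-1/2})$ uniformly. Hence there is $Z_T=O_p(T^{-1/2})$ such that, for all $C$,

$$|F_T(C)-F(C)|\le Z_T\left(\min\{F(C),F_T(C)\}^{1/4}+T^{-1/8}\right).\tag{A.3}$$

Now write

$$E_{F_T}\varphi_a-E_F\varphi_a=\int_{-\log T}^\infty(F_T-F)(\varphi_a>v)\,dv .$$

For $v\le0$, Markov's inequality shows that $\{\varphi_a\le v\}$ has probability at most $e^v$ under $F$ or under $F_T$. For $v\ge0$, we have $\varphi_a\le H=\log(2+G/\kappa)$, and $F(H>v)\le ce^{-pv}$ by Assumption 1.

By (A.3), the integral up to $p^{-1}\log T$ is bounded in absolute value by $Z_T\cdot O(1+T^{-1/8}\log T)$. The rest is bounded by $(E_{F_T}+E_F)(H-p^{-1}\log T)_+$, which has expectation $O(1/T)$. ■

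**LEMMA 2** $D(F_T)\ge D(F)-O_p(T^{-1/2})$.

*Proof.* For each $\beta$ in a countable dense subset of $\mathcal B$, let $a$ attain $D(F,\beta)$. All these functions belong to $\mathcal H_T$, and almost surely all are positive at every observation. The function $(T^{-1}+a)/(1+T^{-1})$ is again of the form $1+\lambda'm(\cdot,\beta)$. By Lemma 1, uniformly over the dense set,

$$D(F_T,\beta)\ge E_{F_T}\varphi_a-T^{-1}\ge E_F\varphi_a-O_p(T^{-1/2})\ge D(F)-O_p(T^{-1/2}).$$

When $F_T$ is admissible, $D(F_T,\cdot)$ is the maximum of a jointly upper semicontinuous function over $|\lambda|\le1/\kappa$. It is therefore upper semicontinuous, and the bound extends to all $\beta$. ■

For an additive model, let $\mathcal A$ be the convex set of affine functions on $\mathbb R^r$ with $\max_{\mathcal B}a\le1$.

**LEMMA 3** *For an additive model and admissible $F$, $D(F)=\max_{a\in\mathcal A}E_F\log a(x)$. The maximizer is unique and has the form $1+\lambda'(x-\beta)$ with $\beta\in\mathcal B$ and $|\lambda|\le1/\kappa$. For $F=P$ it is $a_0$.*

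*Proof.* Consider the convex cone of affine functions with $E_F\log a(x)>-\infty$. Admissibility implies that each is positive on $\mathcal B$. Optimizing over the scale of $a$ gives

$$D(F,\beta)=\sup_a\left[E_F\log a(x)+1-a(\beta)\right].$$

The bracket is finite and concave in $a$, and is affine in $\beta$ on a compact convex set. For such a function, the minimum over $\beta$ and the supremum over $a$ may be interchanged (Fan (1953)). Optimizing the scale again gives

$$D(F)=\sup\{E_F\log a(x):\max\nolimits_{\mathcal B}a=1\}.$$

This is also the supremum over $\mathcal A$, since scaling up increases the objective.

If $\max_{\mathcal B}a=a(\beta)=1$, then $a=1+\lambda'(x-\beta)$, and a finite objective requires $|\lambda|\le1/\kappa$. Compactness gives attainment. An admissible $F$ does not confine $x$ to a hyperplane, so strict concavity gives uniqueness.

Finally, let $a$ be the maximizer for $P$. Then $a/a(\beta_0)$ is a candidate at $\beta_0$ with value $D(P)-\log a(\beta_0)$. This forces $a(\beta_0)=1$ and $a=a_0$. ■

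When $P_T$ is admissible, let $\hat a$ be its maximizer in Lemma 3 and let $V_T=P\{y:\hat a(x(y))\le0\}$. Otherwise set $V_T=0$.

**LEMMA 4** $EV_T\le4(r+1)/(T+1)$.

*Proof.* Draw $T+1$ observations and write $x_t=x(y_t)$. Call $i$ *exposed* if the sample without $i$ is admissible and its maximizer $\hat a_{-i}$ satisfies $\hat a_{-i}(x_i)\le0$. By exchangeability, $(T+1)EV_T$ is the expected number of exposed indices. We show that there are never more than $4(r+1)$.

Suppose $i$ is exposed. The full sample is then admissible; let $\bar a$ be its maximizer. Put

$$z_t=\frac{\hat a_{-i}(x_t)}{\bar a(x_t)}-1,\qquad k=-z_i .$$

Then $k\ge1$, and $z_t>-1$ for $t\ne i$. Applying (A.2) to the full and to the reduced sample gives

$$\sum_{t\ne i}z_t\le k,\qquad-\sum_{t\ne i}\frac{z_t}{1+z_t}\le0 .$$

Adding these inequalities yields

$$\sum_{t\ne i}\frac{z_t^2}{1+z_t}\le k .$$

Each term is nonnegative and at least $z_t-1$. Hence $1+z_t\le k+2\le3k$, and so $\sum_{t\ne i}z_t^2\le3k^2$. It follows that $z_i^2\ge|z|^2/4$.

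The vector $z$ lies in the subspace $\{(a(x_t)/\bar a(x_t))_t:a\text{ affine}\}$. This subspace has dimension at most $r+1$ and does not depend on $i$. Let $\Pi$ be the orthogonal projection onto it. By the Cauchy–Schwarz inequality, $z_i^2\le\Pi_{ii}|z|^2$. Thus $\Pi_{ii}\ge1/4$ for every exposed $i$, while $\sum_i\Pi_{ii}\le r+1$. ■

We can now prove the theorem.

*Part 1.* Choose $A_T$ with $P(A_T)\le K/T$ and $D(P^{A_T})\ge D(P)+\omega(K/T)-1/T$. The sample avoids $A_T$ with probability at least $(1-K/T)^T$. Conditionally on this event it is i.i.d. from $P^{A_T}$. Lemma 2 gives the claim.

*Part 2.* By Lemma 4 and Markov's inequality, with probability at least $1-4(r+1)/K-o(1)$ the distribution $P_T$ is admissible and $A=\{y:\hat a(x(y))\le0\}$ has $P(A)\le K/T$. On this event, for large $T$,

$$\begin{aligned}D(P)+\omega(K/T)\ge D(P^A)&\ge E_{P^A}\varphi_{\hat a}-T^{-1}\\&\ge E_P\varphi_{\hat a}-T^{-1}\\&\ge E_{P_T}\varphi_{\hat a}-O_p(T^{-1/2})\ \ge\ \hat D-O_p(T^{-1/2}).\end{aligned}$$

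The first line applies Lemma 3 to $(T^{-1}+\hat a)/(1+T^{-1})\in\mathcal A$. The second holds because $\varphi_{\hat a}$ takes its smallest value on $A$. The third uses Lemma 1, since $\hat a\in\mathcal H_T$ by (A.2).

For a general model, $\hat D\le D(P_T,\beta_0)$. Apply the additive case to the model with $\beta$ fixed at $\beta_0$.

*Part 3.* Let $P(A_n)\to0$. Every subsequence has a further subsequence along which $\sum_nP(A_n)<\infty$ and the multipliers attaining $D(P^{A_n},\beta_0)$ converge. Along it, $1_{A_n}\to0$ almost surely, and Fatou's lemma with envelope $H$ gives $\limsup_nD(P^{A_n},\beta_0)\le D(P,\beta_0)$. Hence $\omega_0(\delta)\to0$. Convergence of $\hat D$ follows from part 2 with $K$ arbitrarily large, and from Lemma 2 with $A_T$ empty. ■

## B Proof of Theorem 2

*Part 1.* Let $\pi_T\to0$ be the probability under $P$ that the rule selects $g$. Set $K_T=\min\{\log T,\frac14\log(1/\pi_T)\}$. Choose $A_T$ with $P(A_T)\le K_T/T$ and

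$$D_f(P^{A_T})\ge D_f(P)+\omega(K_T/T)-1/T .$$

Regularity of $g$ gives the bound on $\Delta(P^{A_T})$. For large $T$, the probability of selecting $g$ under $P^{A_T}$ is at most

$$\pi_T(1-K_T/T)^{-T}\le\pi_Te^{2K_T}\le\sqrt{\pi_T}\to0 .$$

*Parts 2 and 4.* If $P(A_T)\to0$, Lemma 2 and regularity give, under $P^{A_T}$,

$$T(\hat D_f-\hat D_g)\ge T\Delta(P^{A_T})-O_p(\sqrt T).\tag{B.1}$$

This proves part 4. For part 2, apply part 1 to the criterion itself. The left side of (B.1) is then at most $d\,C_T$ with probability tending to one. Hence $d\,C_T\ge T\omega(K_T/T)-M\sqrt T$ for some $M$ and all large $T$. The claim follows because $K_T\to\infty$ and $\omega$ is nondecreasing.

*Part 3.* Fix $K$ and put $\epsilon_T=\frac12\left(d\,C_T/T-\omega(K/T)\right)$. By Lemma 2, $\hat D_g\ge D_g(P)-\epsilon_T$ with probability tending to one. Part 2 of Theorem 1 then shows that the probability of selecting $g$ has upper limit at most $4(r+1)/K$, where $r$ is the number of moments of $f$. Let $K\to\infty$. The argument with $\omega_0$ is the same. ■

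## C Proofs of Proposition 1 and Theorem 3

*Proposition 1, part 1.* Let $\delta$ be small, let $P(A)\le\delta$, and let $a=1+\lambda'X$ attain $D(P^A,\beta_0)$. Then $P(a\le0)\le\delta$ and $|\lambda|\le1/\kappa$. Put $t=(2\delta/c)^{1/\alpha}$ and $\tau=t/\kappa$.

By (4.1), $P(a\le\operatorname{ess\,inf}a+\tau)\ge2\delta$. It follows that $a\ge-\tau$ almost surely under $P$. Using $(a+2\tau)/(1+2\tau)$ as a candidate under $P$ gives

$$D(P)\ge(1-\delta)D(P^A,\beta_0)-\delta\log(1/\tau)-2\tau .$$

Since $\alpha>1$, this implies $D(P^A,\beta_0)\le D(P)+O(\delta^{1/\alpha})$, uniformly in $A$.

*Proposition 1, part 2.* Let $A=\{a_0<t\}$. Since $1/a_0$ is integrable, $P(A)\le tE(1_A/a_0)=o(t)$.

In the additive case, $(a_0-t/8)/(1-t/8)$ belongs to $\mathcal A$. By Lemma 3,

$$D(P^A)\ge E_{P^A}\log a_0+E_{P^A}\log\left(1-\frac{t}{8a_0}\right)-\log(1-t/8).\tag{C.1}$$

The first term is at least $D(P)$, because only the lowest values of $a_0$ were deleted. By dominated convergence, the second is $-(t/8)\left(E(1/a_0)+o(1)\right)$. Thus $D(P^A)\ge D(P)+st/8-o(t)$.

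Under Assumption 3, the functions $a_\beta$ are uniformly bounded above. Hence, uniformly in $\beta$,

$$D(P^A,\beta)\ge E_{P^A}\log a_\beta\ge D(P,\beta)-o(t).\tag{C.2}$$

Let $L>0$ bound the norm of the Hessian of $a_\beta(y)$. If $|\beta-\beta_0|^2>t/(2L)$, then (C.2) gives $D(P^A,\beta)\ge D(P)+ct/(2L)-o(t)$.

Suppose instead that $|\beta-\beta_0|^2\le t/(2L)$. By continuity, for almost every $y$ the function $\beta\mapsto a_\beta(y)$ is nonnegative throughout the ball in Assumption 3. For small $t$, Taylor's theorem gives

$$a_0\le a_0+a_{2\beta-\beta_0}\le2a_\beta+L|\beta-\beta_0|^2\le2a_\beta+t/2 .$$

So $a_\beta\ge a_0/4\ge t/4$ on $A^c$. Use the candidate $(a_\beta-t/8)/(1-t/8)$ at $\beta$ and expand as in (C.1). As $t\to0$ and $\beta\to\beta_0$ in this range, the function

$$\frac8t\,1_{A^c}\log\left(1-\frac t{8a_\beta}\right)$$

converges to $-1/a_0$ and is bounded in absolute value by $8/a_0$. Together with (C.2), this gives $D(P^A,\beta)\ge D(P)+st/8-o(t)$ uniformly over these $\beta$. Taking the infimum over all $\beta$ completes the proof. ■

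*Theorem 3, sufficiency.* We first check (4.1). It is immediate for finite supports. For a convex body $S$, let $x_0$ minimize $u'x$ on $S$. For $t\le\operatorname{diam}S$, the cap of height $t$ contains

$$x_0+\frac{t}{\operatorname{diam}S}(S-x_0).$$

This gives (4.1) with $\alpha=r$. If $x_0$ belongs to a ball of fixed radius inside $S$, the cap contains a cap of that ball of the same height, which gives $\alpha=(r+1)/2$. Models with fewer than $r$ moments satisfy these bounds as well.

Proposition 1 now gives $T\omega_0(K/T)=O(T^{1-1/\alpha})$. Since $\alpha\ge2$, part 3 of Theorem 2 gives consistency at ties. Away from ties, consistency follows from part 3 of Theorem 1 and $C_T/T\to0$.

*Theorem 3, necessity.* Use the example of Section 5.1 for $\mathcal K_r$, and that of Section 5.2 with fixed $h$ for $\mathcal S_r$. In each, $\omega(\delta)\ge c\,\delta^{1/\alpha}$ for small $\delta$. If the criterion is consistent, part 2 of Theorem 2 and $\alpha\ge2$ give, for some $M\ge0$,

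$$\liminf_{T\to\infty}\frac{d\,C_T}{T^{1-1/\alpha}}\ge cK^{1/\alpha}-M\quad\text{for every }K .$$

Hence $C_T/T^{1-1/\alpha}\to\infty$.

Next suppose $C_T/T\ge\eta>0$ along a subsequence. In both examples $D_f(P)>0$, since the unique maximizer $a_0$ differs from 1. We can therefore change $\nu$ so that $0<\Delta(P)<\eta$. The criterion then selects the inferior model along the subsequence with probability tending to one.

*Theorem 3, remaining claims.* Property 1 follows from part 1 of Theorem 2, since

$$\Delta(P^{A_T})\ge c(K_T/T)^{1/\alpha}-O(K_T/T).$$

For property 2, apply part 1 of Theorem 1 with $\sqrt T\epsilon_T\to\infty$ and $\epsilon_T=o(T^{-1/\alpha})$. Since $\hat D_g=D_g(P)+O_p(T^{-1/2})$, the probability of selecting $g$ has lower limit at least $e^{-K}$ for every $K>0$. Let $K\to0$. ■

## D Proof of Theorem 4

Concavity gives $\rho(v)\le v$. If $|m|\le R$ and $F(u'm\le-\kappa)\ge\kappa/2$ for all unit $u$, then

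$$E_F\,\rho(\lambda'm)\le-\frac{\kappa^2}2|\lambda|+\sup_{0\le v\le R|\lambda|}\rho(v).$$

The last term is $o(|\lambda|)$. Multipliers may therefore be restricted to a ball whose radius depends only on $\rho$, $\kappa$ and $R$.

*1 implies 2.* This restriction is valid for $P$, and for $P_T$ with probability tending to one. A finite concave $\rho$ is Lipschitz on a compact interval $I$ containing all the resulting values of $\lambda'm$. By (A.1) with $q=1$,

$$(E_{P_T}-E_P)\rho(\lambda'm)=\int_I\rho'(v)\,(P_T-P)(\lambda'm>v)\,dv=O_p(T^{-1/2}),$$

uniformly in $\lambda$ and $\beta$. Hence $\hat D=D(P)+O_p(T^{-1/2})$ for both models, which gives 2.

Clearly 2 implies 3. It remains to prove the last assertion of the theorem, which also shows that 3 implies 1.

*The models.* Let $v_*\ne0$ be a finite endpoint of the interval on which $\rho$ is finite. Let $y=(x,e)$, where $x$ has distribution $F$ and $e$ is an independent symmetric random sign. Model $f$ states that $Ex=0$ and $Ee=0$. Model $g$ states that $Ee=\nu$. By Jensen's inequality,

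$$D_f(F)=\sup_\lambda\psi_F(\lambda),\qquad\psi_F(\lambda)=E_F\,\rho(\lambda x).$$

Fix a distribution $F_1$ on $[-1,1]$ with a smooth density, positive mean, and mass on both sides of zero. Since $\rho'(0)=1$, we have $D_f(F_1)>0$.

The distance $D_*=D_g$ does not depend on $F$. For $0<\nu<1/2$ it is positive. It is also $O(\nu)$, because the multiplier is bounded and $\rho(v)\le v$. Choose $\nu$ so that $0<D_*<D_f(F_1)$, and put $R=\max\{1,|v_*|/D_*\}$.

We consider distributions $F\ge F_1/2$ on $[-R,R]$. They satisfy Assumptions 1 and 2 with a common $\kappa$, so their multipliers have a common bound $L$. Suppose a rule selects $g$ with probability tending to one at each such $F$ with $D_f(F)>D_*$.

*The induction.* Suppose $F_n$ has mean in $(0,1)$ and $D_f(F_n)>D_*$. Choose $T_n>T_{n-1}$, with $T_0=1$, so that at sample size $T_n$ the rule selects $g$ with probability at least $1-1/n$ under $F_n$.

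The function $\psi_{F_n}$ is concave, is finite near zero, and vanishes at zero. It is nonpositive for $\lambda\le0$ and exceeds $D_*$ at some $\bar\lambda>0$. It is continuous on $[0,\bar\lambda)$, and by concavity it exceeds $D_*$ there too. Choose a level $\ell_n\in(D_*,D_*+1/n)$ that it attains on this interval, and let $\lambda_n$ be the first point at which it does so. Since $\psi_{F_n}(\lambda)\le\lambda$ for $\lambda\ge0$, we have $\lambda_n\ge D_*$.

Let $H_n$ have a smooth density whose support is the interval between $0$ and $v_*/\lambda_n$. This interval lies in $[-R,R]$. The function $\psi_{H_n}$ is finite on $[0,\lambda_n)$, is at most $|v_*|$ on $[0,\lambda_n]$, and equals $-\infty$ beyond $\lambda_n$. Set

$$F_{n+1}=(1-\epsilon_n)F_n+\epsilon_nH_n .$$

These properties imply that $D_f(F_{n+1})\to\ell_n$ as $\epsilon_n\downarrow0$. Choose $0<\epsilon_n\le2^{-n-1}/T_n$ so small that $F_{n+1}$ has mean in $(0,1)$ and

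$$D_*<D_f(F_{n+1})<D_*+1/n .$$

Since $\sum_n\epsilon_n\le1/2$, every $F_n$ dominates $F_1/2$.

*The limit.* The distributions $F_n$ converge in total variation to some $F_\infty\ge F_1/2$ on $[-R,R]$. For each $n$,

$$F_\infty=(1-\eta_n)F_n+\eta_n\tilde H_n,\qquad\eta_n\le2^{-n}/T_n,$$

where $\tilde H_n$ is a mixture of the $H_j$ with $j\ge n$. At sample size $T_n$, the rule therefore selects $g$ under $F_\infty$ with probability at least $1-1/n-2^{-n}$.

It remains to show that the models are tied at $F_\infty$. On one side,

$$D_f(F_\infty)\le D_f(F_n)+\eta_nLR\to D_* .$$

On the other, $\lambda_{n+1}\le\lambda_n$ because $\psi_{F_{n+1}}(\lambda_{n+1})$ is finite. So $\lambda_n$ decreases to some $\lambda_\infty\ge D_*$. Fix $0<\lambda<\lambda_\infty$. Concavity gives $\psi_{F_n}(\lambda)\ge(\lambda/\lambda_n)D_*$, and for every $j$,

$$\psi_{H_j}(\lambda)\ge\min\{0,\rho(v_*\lambda/\lambda_\infty)\}>-\infty .$$

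Letting $n\to\infty$ yields $\psi_{F_\infty}(\lambda)\ge(\lambda/\lambda_\infty)D_*$. Letting $\lambda\uparrow\lambda_\infty$ then gives $D_f(F_\infty)\ge D_*$.

The models are thus tied at $F_\infty$, while the probability of selecting $g$ tends to one along $T_n$. ■
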